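# Minimax Rates for Covariate-dependent Graphical Model Estimation via Multiscale Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-dependent graphical models describe how the conditional dependencies among $p$ variables change with a $q$-dimensional covariate. For $m$-smooth edge functions and a Lipschitz, strongly convex loss, Lin, Zhang and Michailidis (2025) bound the error of a neural network estimator by $(p^2/n)^{m/(m+q)}$, up to logarithms. We determine the minimax rates of this problem jointly in $n$ and $p$, for bounded data with an arbitrary design. Truncated at one, the rate is
$$p\,n^{-\min\{2m/(2m+q),\;m/q\}}$$
for the excess risk under the worst such loss, and
$$p^{\max\{1,\;2q/(2m+q)\}}\,n^{-2m/(2m+q)}+p^2/n$$
for the weighted squared error of the edge functions. Both rates are attained by ReLU networks, with no smoothness assumption on the loss. The upper and lower bounds agree up to constants when $m\ne q/2$, and up to logarithms when $m=q/2$.

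## 1 Introduction

An undirected graphical model records which coordinates of a random vector $x=(x_1,\dots,x_p)$ remain dependent once the others are given. A standard way to estimate it is to regress each node on the rest (Meinshausen and Bühlmann, 2006). In heterogeneous populations the regression coefficients vary with an observed covariate $z\in\mathbb R^q$, which leads to the model
$$x_j=\sum_{k\ne j}\beta^*_{jk}(z)\,x_k+\varepsilon_j,\qquad j=1,\dots,p.\tag{1}$$

Lin, Zhang and Michailidis (2025), henceforth LZM, fit each $\beta^*_{jk}$ with a deep network by empirical risk minimization (ERM). Their Theorem 1 is an oracle inequality whose stochastic term is proportional to $p^2/n$. Their Theorem 2 derives from it the rate $(p^2/n)^{m/(m+q)}$, for both the excess risk and the coefficient error. They obtain the exponent $2m/(2m+q)$ only for losses with a Lipschitz derivative, and all these bounds need $p=o(\sqrt n)$. We identify the best possible dependence on $n$ and $p$ and construct network estimators that attain it.

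### 1.1 Related Work

**Graphical and varying coefficient models.** Zhou et al. (2010) and Kolar et al. (2010) use kernel smoothing for a scalar covariate. Zhang and Li (2023) assume sparse, linear dependence on the covariate. Each equation in (1) is a varying coefficient model. Klopp and Pensky (2015) give minimax rates for sparse models of this kind, with a scalar index and eigenvalue conditions; see also Ghosh et al. (2025). Additive and interaction models of growing dimension are studied by Bhattacharya et al. (2024) and Ferrere et al. (2026), under conditions on the design. We assume neither sparsity nor a well-conditioned design.

**Rates for neural networks.** For least squares with a single smooth function, Kohler and Langer (2021) obtain $n^{-2m/(2m+q)}$ up to logarithms, and Nagler (2026) removes the logarithms. For general losses, this exponent is usually derived from a quadratic upper bound on the excess risk (e.g., Kengne and Wade, 2025). Strong convexity provides only a lower bound. For fixed $p$, the exponents $2m/(2m+q)$ and $m/q$ are familiar from minimum contrast estimation over Hölder balls (Birgé and Massart, 1993).

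**Table 1.** Rates for $x\in[-1,1]^p$. The LZM bounds are as printed, without logarithms (see Remark 4). The last two columns, truncated at one, are minimax rates.

| Criterion | LZM | This work, $m>q/2$ | This work, $m<q/2$ |
|---|---|---|---|
| Excess risk, general loss | $(p^2/n)^{\frac m{m+q}}$ | $p\,n^{-\frac{2m}{2m+q}}$ | $p\,n^{-\frac mq}$ |
| Excess risk, smooth loss | $(p^2/n)^{\frac{2m}{2m+q}}$ | $p\,n^{-\frac{2m}{2m+q}}$ | $(p^{q/m}/n)^{\frac{2m}{2m+q}}$ |
| Coefficient error, general loss | $(p^2/n)^{\frac m{m+q}}$ | $p\,n^{-\frac{2m}{2m+q}}+p^2/n$ | $(p^{q/m}/n)^{\frac{2m}{2m+q}}$ |

### 1.2 Our Contributions

- Theorem 1 is an oracle inequality for sums of hypothesis classes. For a single class it replaces the factor $p^2$ of LZM by $p$. It also covers a min–max estimator whose error is *quadratic* in the approximation error, even when the loss is not differentiable.
- Theorem 2 gives network estimators with the rates in Table 1. For $m>q/2$, the excess risk vanishes whenever $p=o(n^{2m/(2m+q)})$, a range that extends beyond $\sqrt n$.
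- Theorem 3 gives matching lower bounds, using bounded distributions that satisfy all $p$ equations in (1) simultaneously. It shows that $p=o(\sqrt n)$ is necessary for estimating the coefficients.

Several ingredients come from earlier work. Our multiscale class builds chaining into the estimator, as Gaillard and Gerchinovitz (2015) do in online regression. Estimation by pairwise comparisons goes back to Le Cam and Birgé; see Birgé (2006), and Audibert and Catoni (2011) for a min–max form. We use offset symmetrization (Liang et al., 2015) together with the Wills functional, whose statistical use is developed by Mourtada (2023) and Block et al. (2024). The refitting step uses the regret argument of Cesa-Bianchi et al. (1996). The lower bounds use the pigeonhole method of discrepancy theory (Spencer, 1985) and a rare-event construction in the spirit of Shamir (2015).

## 2 Multiscale DNN-based Graphical Model Estimation

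We observe i.i.d. copies $y^i=(x^i,z^i)$, $i\le n$, of $y=(x,z)\in[-1,1]^p\times[-1,1]^q$, with $p\ge2$. Write $P$ for expectation and $P_n$ for the sample average. To cover different normalizations, suppose that
$$\|x\|_1\le K_1,\qquad \|x\|_2\le K_2,\qquad 1\le K_2\le K_1\le\sqrt p\,K_2\le p .$$
The choice $(K_1,K_2)=(p,\sqrt p)$ imposes no further restriction; we call this case *the cube*.

Let $\operatorname{clip}_b(a)=\max\{-b,\min\{a,b\}\}$. A vector of edge functions $\beta_j=(\beta_{jk})_{k\ne j}$ predicts $x_j$ by
$$f_{\beta_j}(y)=\operatorname{clip}_1\langle\beta_j(z),x_{-j}\rangle .$$
Predictions are scored by a loss $\ell(a;b)$, where $a$ is the prediction and $b$ the outcome.

Each edge function is taken from a class
$$\mathcal F=\mathcal F_0+\dots+\mathcal F_T=\Big\{\sum\nolimits_t g_t:\ g_t\in\mathcal F_t\Big\}.$$
Let $\mathrm{NN}(H,r)$ denote the fully connected ReLU networks with $H$ hidden layers of width $r$, and put $\nu=q/m$. Our main choice is
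$$\mathcal F_t=\big\{\operatorname{clip}_{3C2^{-t}}\circ\, g:\ g\in\mathrm{NN}(\lceil c_12^{t\nu/2}\rceil,\,2r_0)\big\}.\tag{2}$$
Here $m,C$ are the smoothness parameters in Assumption 4, and $c_1,r_0$ are the constants in fact (F4) of Appendix A.1. Deeper blocks are thus allowed to make only smaller corrections. The weights are unconstrained.

For $\tau\ge0$ and $a,a'\in[-1,1]$, define
$$\Phi_\tau(a,a';b)=\ell(a-s;b)-\ell(a'+s;b),\qquad s=\operatorname{clip}_\tau\big((a-a')/2\big).\tag{3}$$
This compares two predictions after each has moved a distance $\tau$ toward the other, stopping if they meet.

**Exhibit 1: Estimators for node $j$.** Minimization is understood up to an additive error $L/n$, where $L$ is the Lipschitz constant of the loss.

1. **[ERM]** $\widehat\beta_j$ minimizes $P_n\ell(f_{\beta_j};x_j)$ over $\beta_j\in\mathcal F^{p-1}$.
2. **[Min–max]** $\widetilde\beta_j$ minimizes $\sup_{\beta_j'\in\mathcal F^{p-1}}P_n\Phi_\tau(f_{\beta_j},f_{\beta_j'};x_j)$ over $\beta_j\in\mathcal F^{p-1}$.
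3. **[Refit]** Take the fixed network $\psi:[-1,1]^q\to\mathbb R^N$ and the number $W$ from Lemma 3. Let $\Pi$ be the projection onto the Frobenius ball of radius $\sqrt p\,W$ in $\mathbb R^{(p-1)\times N}$. On a second, independent sample of size $n$, start from $V_j^1=0$ and set
$$r_j^i=\langle V_j^i\psi(z^i),x^i_{-j}\rangle-f_{\widetilde\beta_j}(y^i),\qquad V_j^{i+1}=\Pi\Big(V_j^i-\frac{r_j^i}{2K_2^2}\,x^i_{-j}\psi(z^i)^\top\Big).$$
Output $\bar\beta_j(z)=\frac1n\sum_{i\le n}V_j^i\psi(z)$.

**Remark 1.** With $\tau=0$, step 2 is ERM. Step 3 trains linear heads on a shared backbone. It turns a good clipped predictor into coefficients that are accurate without clipping. The second sample can be obtained by splitting the data, which changes only constants.

## 3 Theoretical Results

### 3.1 Preliminaries and A Road Map

**Definitions.** Let $f_j^*=\langle\beta_j^*(z),x_{-j}\rangle$ and $A_j(z)=\mathbb E[x_{-j}x_{-j}^\top\mid z]$. The excess risk, prediction error and coefficient error are
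$$\mathrm{EX}(\beta)=\frac1p\sum_jP\big[\ell(f_{\beta_j};x_j)-\ell(f_j^*;x_j)\big],\qquad \mathrm{PE}(\beta)=\frac1p\sum_jP(f_{\beta_j}-f_j^*)^2,$$
$$\mathrm{CE}(\beta)=\frac1p\sum_j\mathbb E_z\|\beta_j(z)-\beta_j^*(z)\|^2_{A_j(z)}=\frac1p\sum_jP\big(\langle\beta_j(z),x_{-j}\rangle-f_j^*\big)^2 .$$
The first and third are the criteria of LZM.

Let $\mathcal S(m,C)$ consist of the functions on $\mathbb R^q$ whose partial derivatives up to order $s=\lceil m\rceil-1$ are bounded by $C$ on $[-1,1]^q$, and whose derivatives of order $s$ are $(m-s)$-Hölder with constant $C$. Sup norms are taken over $[-1,1]^q$.

Constants hidden in $\lesssim$ and $\asymp$ are universal in Theorem 1 and Lemmas 1–2. Elsewhere they may depend on $m,q,C$ and the loss. They never depend on $n,p,K_1,K_2,T$ or $\delta$.

**Assumption 1 (Loss).** For each $b\in[-1,1]$, the map $a\mapsto\ell(a;b)$ is $L$-Lipschitz and $\alpha$-strongly convex on $[-1,1]$. This forces $\alpha\le L$.

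**Assumption 2 (Optimality of $\beta^*$).** Almost surely, $|f_j^*|\le1$ and $f_j^*$ minimizes the conditional risk $a\mapsto\mathbb E[\ell(a;x_j)\mid x_{-j},z]$ over $[-1,1]$.

**Assumption 3 (Hypothesis class).** Each $\mathcal F_t$ takes values in $[-b_t,b_t]$, has pseudo-dimension at most $d_t$ with $d_t\ge1$, and has a countable subset of which every member is a pointwise limit.

**Assumption 4 (Smoothness).** Every $\beta^*_{jk}$ belongs to $\mathcal S(m,C)$, where $m>0$ and $C\ge1$.

We call the loss *smooth* if, in addition, its derivative in $a$ is $\lambda$-Lipschitz and $\mathbb E[\ell'(f_j^*;x_j)\mid x_{-j},z]=0$. The squared loss with conditionally centered noise is an example.

**Remark 2.** No loss is both Lipschitz and strongly convex on all of $\mathbb R$. LZM therefore need bounded predictions, which we enforce by clipping. Assumption 2 is the conditional form of their optimality assumption. With Assumption 1 it gives
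$$P\big[\ell(f_{\beta_j};x_j)-\ell(f_j^*;x_j)\big]\ge\tfrac\alpha2\,P(f_{\beta_j}-f_j^*)^2 .\tag{4}$$
Their proofs also rely on an inequality of this form. Theorems 1(a) and 2(a) use Assumption 2 only through (4) and the bound $|f_j^*|\le1$.

The proofs proceed as follows. Lemmas 1 and 2 show that the statistical costs of the levels $\mathcal F_t$ add, under any design. A deep level is cheap because its amplitude is small, so ERM can make the approximation error negligible. For the prediction error, the shift in (3) puts both compared predictions on the same side of the truth. Convexity then controls the comparison without any upper bound on curvature.

### 3.2 Main Results

Define
$$w_t=\sqrt{\frac{p\,d_t}{n}},\qquad \Gamma_t=\min\Big\{w_t^2\log\Big(1+\frac{K_2b_t}{w_t}\Big),\ K_1b_t\Big\},\qquad \Gamma=\sum_{t=0}^T\Gamma_t .$$

**Theorem 1.** Let Assumptions 1–3 hold. Fix $\beta^\circ$ with entries in $\mathcal F$ and $\delta\in(0,1)$. Set
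$$\mathcal E=\max_{j\ne k}\|\beta^\circ_{jk}-\beta^*_{jk}\|_\infty,\qquad \Delta=\frac{L^2}{\alpha}\Big(\Gamma+\frac{\log(p/\delta)}n\Big).$$
Each of the following holds with probability at least $1-\delta$.

(a) $\mathrm{EX}(\widehat\beta)\lesssim\mathrm{EX}(\beta^\circ)+\Delta\le LK_1\mathcal E+\Delta$.

(b) If $\tau\ge K_1\mathcal E$, then $\mathrm{PE}(\widetilde\beta)\lesssim\tau^2+\Delta/\alpha$.

**Remark 3.** For a single class bounded by $b$ with pseudo-dimension $d$, we have $\Gamma\le(pd/n)\log(1+b\sqrt n)$. Part (a) thus saves a factor $p$ in the stochastic term of LZM's Theorem 1, and $\log(1/\delta)$ enters additively. Part (b), with $\tau=K_1\mathcal E$, also squares the approximation term.

Next, put
$$D=p\,K_2^{\min\{\nu,2\}}K_1^{(\nu-2)_+},\qquad \xi=\Big(\frac Dn\Big)^{\frac1{2+\nu}},\qquad \rho=\Big(\frac Dn\Big)^{\min\{\frac2{2+\nu},\frac1\nu\}}.$$
On the cube, $D=p^{\max\{1+\nu/2,\,\nu\}}$, and hence
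$$\rho=p\,n^{-\min\{\frac{2m}{2m+q},\frac mq\}},\qquad \xi^2=p^{\max\{1,\frac{2q}{2m+q}\}}\,n^{-\frac{2m}{2m+q}}.\tag{5}$$

**Theorem 2.** Let Assumptions 1, 2 and 4 hold, use the networks (2), and suppose $D\le n$. If $m\ne q/2$, each of the following bounds holds with probability at least $1-\delta$.

(a) For any $T$ with $K_12^{-T}\le\rho$, for example any $T\ge\log_2n$,
$$\mathrm{EX}(\widehat\beta)\lesssim\rho+\frac{\log(1/\delta)}n .$$

(b) For $T=\lceil\log_2(K_1/\xi)\rceil$ and $\tau=\xi$,
$$\mathrm{PE}(\widetilde\beta)\lesssim\xi^2+\frac{\log(1/\delta)}n .$$
For a smooth loss and this $T$, the same bound holds for $\mathrm{EX}(\widehat\beta)$.

(c) With $T$ and $\tau$ as in (b),
$$\mathrm{CE}(\bar\beta)\lesssim\Big(\xi^2+\frac{pK_2^2}{n}\Big)\log\frac2\delta .$$

If $m=q/2$, the three parts hold with additional factors $\log(en)$, $\log(ep)$ and $\log^2(ep)$, respectively.

The zero estimator has all three errors bounded by a constant. The next result therefore shows that these rates, truncated at one, are minimax on the cube.

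**Theorem 3.** Let $\ell(a;b)=\ell_0(a-b)$, where $\ell_0$ is even, Lipschitz and strongly convex on $[-2,2]$. Let $n\ge1$ and $p\ge4$, and define $\rho,\xi$ by (5). For every estimator $\check\beta$ and each inequality below, there is a distribution on the cube satisfying Assumptions 2 and 4 under which the inequality holds with probability at least $1/50$.

(a) $\mathrm{PE}(\check\beta)\gtrsim\min\{1,\xi^2\}$, and likewise $\mathrm{EX}(\check\beta)\gtrsim\min\{1,\xi^2\}$.

(b) $\mathrm{EX}(\check\beta)\gtrsim\min\{1,\rho\}$, provided $\ell_0(u)-\ell_0(0)\ge\kappa|u|$ for some $\kappa>0$. An example is $\ell_0(u)=u^2+|u|$.

(c) $\mathrm{CE}(\check\beta)\gtrsim\min\{1,\xi^2+p^2/n\}$.

In these distributions, every $\varepsilon_j$ is symmetric about zero given $(x_{-j},z)$.

**Remark 4 (Comparison with LZM).** On the cube with $m>q/2$ we have $D<p^2$. Theorem 2(a) then improves both the base and the exponent of $(p^2/n)^{m/(m+q)}$.

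For $m<q/2$, their printed bound cannot hold on the whole cube. At $p=\lceil n^{m/q}\rceil$ it tends to zero, whereas Theorem 3 gives a constant lower bound. The cause is the step $|\langle v,x\rangle|\le\|v\|_\infty$ in their approximation argument, which requires $\|x\|_1\le1$.

With the factor $K_1$ restored, their argument gives $(p^2K_1^\nu/n)^{1/(1+\nu)}$ up to logarithms. Since $D\le pK_1^\nu$ and both exponents in $\rho$ exceed $1/(1+\nu)$, Theorem 2 improves this bound for every normalization. When $K_1=1$, their printed rate is the one their argument gives, and ours has $D=p$.

**Extensions to edge-wise recovery.** Suppose that, at every $z$, each edge is either weak, $|\beta^*_{jk}(z)|\le b$, or strong, $|\beta^*_{jk}(z)|\ge b+\phi$, where $\phi>0$. Declare it strong when $|\bar\beta_{jk}(z)|\ge b+\phi/2$. Let $\mathrm{Err}(z)$ count the misclassified pairs $(j,k)$.

**Corollary 1.** In the setting of Theorem 2(c), let $m\ne q/2$ and $A_j(z)\succeq\gamma I$ for all $j,z$, with $\gamma>0$. With probability at least $1-\delta$,
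$$\frac1p\,\mathbb E_z\mathrm{Err}(z)\lesssim\frac{\xi^2+pK_2^2/n}{\gamma\phi^2}\,\log\frac2\delta .$$

## 4 Discussion

The exponent $m/(m+q)$ is never optimal for model (1). A kink in the loss slows the minimax excess risk when $m<q/2$. It does not change the rates for the prediction and coefficient errors.

Several questions remain. A logarithmic gap is left at $m=q/2$. The lower bounds concern the cube and use singular designs, which Theorem 2 of LZM also permits; eigenvalue conditions may allow faster rates, and we do not claim that Corollary 1 is optimal. As in LZM, the smoothness is assumed known, and the cost of solving the nonconvex optimization problems is not analyzed.

## A Technical Appendix

### A.1 Known Facts and Two Useful Lemmas

For bounded $A\subset\mathbb R^n$, let $\mathfrak G(A)=\mathbb E\sup_{a\in A}\langle\zeta,a\rangle$ be its Gaussian width, where $\zeta\sim N(0,I_n)$. Covering numbers are denoted by $\mathcal N$.

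**(F1)** (Haussler, 1995.) If a class takes values in $[-b,b]$ and has pseudo-dimension at most $d$, with $d\ge1$, then $\log\mathcal N(\eta,L_2(Q))\lesssim d\log(2b/\eta)$ for every probability measure $Q$ and $0<\eta\le b$.

**(F2)** (Dudley's bound and Gaussian comparison; Ledoux and Talagrand, 1991.) We have $\mathfrak G(A)\lesssim\int_0^\infty\sqrt{\log\mathcal N(u,A,\|\cdot\|_2)}\,du$. Applying a 1-Lipschitz map to each coordinate does not increase $\mathfrak G(A)$.

**(F3)** (McMullen, 1991; Vitale, 1996.) We have $\mathbb E\exp\sup_{a\in A}\{\langle\zeta,a\rangle-\|a\|_2^2/2\}\le e^{\mathfrak G(A)}$.

**(F4)** (Kohler and Langer, 2021, Theorem 2(b).) There are $c_1,r_0$, depending only on $m,q,C$, such that for $\epsilon\in(0,1]$ and $H\ge c_1\epsilon^{-\nu/2}$, every $g\in\mathcal S(m,C)$ is within $\epsilon$ in sup norm of a member of $\mathrm{NN}(H,r_0)$.

**(F5)** (Bartlett et al., 2019.) The pseudo-dimension of a ReLU architecture is at most a constant times the number of parameters times the number of units. For fixed width it is therefore $O(H^2)$. Composition with a fixed nondecreasing function does not increase it (Anthony and Bartlett, 1999).

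Fix a node $j$. Given sample points $y^1,\dots,y^n$, identify $\beta_j$ with the vector $(\langle\beta_j(z^i),x^i_{-j}\rangle)_{i\le n}$.

**Lemma 1.** Under Assumption 3, for any sample, $\mathcal F^{p-1}$ is a union of $J$ sets, each of Gaussian width $\lesssim n\Gamma$, where $\log J\lesssim n\Gamma$.

*Proof.* It suffices to prove the claim for each $\mathcal F_t^{p-1}$, with $\Gamma_t$ in place of $\Gamma$. Indeed, sums of one set from each level cover $\mathcal F^{p-1}$, and both the widths and the logarithms of the counts add.

If $\Gamma_t=K_1b_t$, use a single set. Its width is at most $nK_1b_t$.

Otherwise, put $s_k^2=\sum_i(x_k^i)^2$. By Cauchy–Schwarz, $\sum_ks_k\le K_2\sqrt{np}$. Ignore coordinates with $s_k=0$, and let $Q_k$ put mass $(x_k^i)^2/s_k^2$ at $z^i$. For $0<\eta\le b_t$, cover the $k$th copy of $\mathcal F_t$ by $L_2(Q_k)$-balls of radius $\eta$. By (F1) and (F2), the members $g$ of $\mathcal F_t$ in one ball satisfy
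$$\mathbb E\sup_g\sum_i\zeta_ig(z^i)x_k^i\lesssim s_k\int_0^\eta\sqrt{d_t\log(2b_t/u)}\,du\lesssim s_k\,\eta\sqrt{d_t\log(2b_t/\eta)}.$$
Taking products over $k$ covers $\mathcal F_t^{p-1}$ by $J_t$ sets with
$$\log J_t\lesssim nw_t^2\log(2b_t/\eta),\qquad\text{width}\lesssim nK_2w_t\,\eta\sqrt{\log(2b_t/\eta)}.$$

If $K_2b_t>w_t$, take $\eta=w_t/K_2$. Both quantities are then $\lesssim n\Gamma_t$.

If $K_2b_t\le w_t$, take $\eta=b_t$ and use the single ball centered at zero. Then $J_t=1$ and the width is $\lesssim nK_2b_tw_t\lesssim n\Gamma_t$, since $u\le2\log(1+u)$ on $[0,1]$. ∎

**Lemma 2.** Let Assumptions 1 and 3 hold, and put $B=2L^2/\alpha$. For $\beta_j\in\mathcal F^{p-1}$, let $h_{\beta_j}(y)=\chi(\langle\beta_j(z),x_{-j}\rangle,y)$, where $|\chi|\le2L$ and $\chi$ is $L$-Lipschitz in its first argument. Suppose $Ph^2\le BPh$ for all these functions. With probability at least $1-\delta$, all of them satisfy
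$$Ph-2P_nh\lesssim B\Big(\Gamma+\frac{\log(2/\delta)}n\Big).$$

*Proof.* Divide $h$ by $B\ge2L$. Then $|h|\le1$ and $Ph^2\le Ph$. Both $h$ and $-h^2$ are now 1-Lipschitz functions of the inner product.

For $\mathcal G=\{h\}$ or $\mathcal G=\{-h^2\}$, define
$$U(\mathcal G)=\sup_{g\in\mathcal G}\big[(P-P_n)g-\tfrac16(P+P_n)g^2\big].$$
Using $h^4\le h^2$ in the last step,
$$\begin{aligned}Ph-2P_nh&\le2(P-P_n)h-Ph^2\\&=\big[2(P-P_n)h-\tfrac13(P+P_n)h^2\big]+\big[\tfrac12(P_n-P)h^2-\tfrac16(P+P_n)h^2\big]\\&\le2U(\{h\})+\tfrac12U(\{-h^2\}).\end{aligned}$$

Let $P_n'$ be the average over an independent copy of the sample. Then $U(\mathcal G)$ is at most the conditional expectation of $\sup_g[(P_n'-P_n)g-\frac16(P_n'+P_n)g^2]$. Exchanging the two copies of each observation introduces independent random signs $\sigma_i$. With $s=1/(3\pi)$, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb Ee^{snU(\mathcal G)}\le\mathbb E\exp\Big(2s\sup_g\sum_i\big[\sigma_ig(y^i)-\tfrac16g(y^i)^2\big]\Big).$$

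Realize $\sigma_i$ as the sign of $\zeta_i$, so that $\sigma_i=\sqrt{\pi/2}\,\mathbb E[\zeta_i\mid\sigma_i]$. By Jensen's inequality again, the right side is at most
$$\mathbb E\exp\sup_g\big\{\langle\zeta,a_g\rangle-\tfrac12\|a_g\|_2^2\big\},\qquad a_g=s\sqrt{2\pi}\,\big(g(y^i)\big)_{i\le n}.$$

Condition on the sample, and bound the exponential of the supremum by a sum over the $J$ sets of Lemma 1. Applying (F3) and then (F2) to each set gives $\mathbb Ee^{snU(\mathcal G)}\le e^{cn\Gamma}$ for a universal $c$. Markov's inequality for the two classes finishes the proof. ∎

### A.2 Proof of Theorem 1

We prove each bound for a fixed node with probability at least $1-\delta/p$. A union bound and averaging then give the theorem. Write $f^\circ=f_{\beta_j^\circ}$. Since $|f_j^*|\le1$, we have $|f^\circ-f_j^*|\le K_1\mathcal E$. In particular, $\mathrm{EX}(\beta^\circ)\le LK_1\mathcal E$.

**(a)** Let $h_{\beta_j}=\ell(f_{\beta_j};x_j)-\ell(f_j^*;x_j)$. The Lipschitz property and (4) give $Ph^2\le BPh$. Apply Lemma 2 to the class, and Bernstein's inequality to the single function $h_{\beta_j^\circ}$. With the required probability, and for some $R\lesssim\Delta$,
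$$Ph_{\widehat\beta_j}\le2P_nh_{\widehat\beta_j}+R,\qquad P_nh_{\beta^\circ_j}\le2Ph_{\beta^\circ_j}+R .$$
By definition of the estimator, $P_nh_{\widehat\beta_j}\le P_nh_{\beta_j^\circ}+L/n$. Since $L/n\lesssim\Delta$, the claim follows.

**(b)** The function $\Phi_\tau$ is antisymmetric in $(a,a')$ and vanishes when $|a-a'|\le2\tau$. On either side of that region, the shift $s$ in (3) is constant. Hence $\Phi_\tau$ is $L$-Lipschitz in $a$, and
$$|\Phi_\tau(a,a';b)|\le L\,(|a-a'|-2\tau)_+ .\tag{6}$$

Let $h_{\beta_j}=\Phi_\tau(f_{\beta_j},f^\circ;x_j)$. Condition on $(x_{-j},z)$, and denote the conditional risk by $\bar\ell$. If $f_{\beta_j}>f^\circ+2\tau$, then
$$f_j^*\le f^\circ+\tau<f_{\beta_j}-\tau .$$
The function $\bar\ell$ is convex and minimized at $f_j^*$, so $f^\circ+\tau$ minimizes it over $[f^\circ+\tau,1]$. Strong convexity gives
$$\bar\ell(f_{\beta_j}-\tau)-\bar\ell(f^\circ+\tau)\ge\tfrac\alpha2(f_{\beta_j}-f^\circ-2\tau)^2 .$$
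The case $f_{\beta_j}<f^\circ-2\tau$ is symmetric. Therefore
$$Ph_{\beta_j}\ge\tfrac\alpha2\,P\big(|f_{\beta_j}-f^\circ|-2\tau\big)_+^2 .\tag{7}$$

By (6) and (7), Lemma 2 applies. With the required probability, and for some $R\lesssim\Delta$,
$$0\le Ph_{\beta_j}\le2P_nh_{\beta_j}+R\qquad\text{for all }\beta_j\in\mathcal F^{p-1}.$$
By antisymmetry, the min–max objective at $\beta_j^\circ$ equals $\sup_{\beta_j}(-P_nh_{\beta_j})$, which is at most $R/2$. The objective at $\widetilde\beta_j$ is at least $P_nh_{\widetilde\beta_j}$. Hence $P_nh_{\widetilde\beta_j}\le R/2+L/n$, and so $Ph_{\widetilde\beta_j}\lesssim\Delta$. Now combine (7) with
$$|f_{\widetilde\beta_j}-f_j^*|\le\big(|f_{\widetilde\beta_j}-f^\circ|-2\tau\big)_++3\tau .\qquad∎$$

### A.3 Proof of Theorem 2(a) and (b)

**Approximation.** By (F4), choose networks $g_t$ with $\|g_t-\beta^*_{jk}\|_\infty\le2^{-t}$, and put $g_{-1}=0$. Then $\|g_t-g_{t-1}\|_\infty\le3C2^{-t}$. Pad $g_{t-1}$ with identity layers and run the two networks in parallel. This shows that $g_t-g_{t-1}\in\mathcal F_t$, because the clipping is inactive. Thus $g_T\in\mathcal F$, and we may take $\mathcal E\le2^{-T}$.

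**Complexity.** By (F5), Assumption 3 holds with $b_t\asymp2^{-t}$ and $d_t\asymp2^{t\nu}$. Networks with rational weights form the countable subset.

*Case $\nu\le2$.* Define the real number $t_0\ge0$ by $2^{t_0}=K_2/\xi$. Since $\xi^{2+\nu}=pK_2^\nu/n$,
$$w_t^2\asymp\xi^22^{(t-t_0)\nu},\qquad K_2b_t/w_t\asymp2^{(t_0-t)(1+\nu/2)} .$$
It follows that
$$\sum_{t\le t_0}\Gamma_t\lesssim\xi^2\sum_{t\le t_0}(1+t_0-t)2^{-(t_0-t)\nu}\lesssim\xi^2 .$$
For $t>t_0$, the inequality $\log(1+u)\le u$ gives $\Gamma_t\lesssim\xi^22^{(t-t_0)(\nu/2-1)}$. If $\nu<2$, then $\Gamma\lesssim\xi^2=\rho$ for every $T$.

If $\nu=2$, each level beyond $t_0$ costs $\lesssim\min\{\xi^2,K_12^{-t}\}$. For every $T$ this gives
$$\Gamma\lesssim\xi^2\log(eK_1/\xi^2)\lesssim\xi^2\log(en),$$
because $K_1\le\sqrt D$ and $\xi^2=\sqrt{D/n}$. For the $T$ in (b), we have $T-t_0\le1+\log_2(K_1/K_2)$, and so $\Gamma\lesssim\xi^2\log(ep)$.

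*Case $\nu>2$.* Put $\epsilon_t=K_12^{-t}$. Using $\log(1+u)\le u$,
$$\Gamma_t\lesssim\min\big\{\sqrt{D/n}\;\epsilon_t^{1-\nu/2},\ \epsilon_t\big\}.$$
The first term increases geometrically in $t$ and the second decreases geometrically. They are equal at $\epsilon_t=(D/n)^{1/\nu}$. Hence $\Gamma\lesssim\rho$ for every $T$. For the $T$ in (b), $\epsilon_T\asymp\xi$, and summing the first term gives
$$\Gamma\lesssim\sqrt{D/n}\;\xi^{1-\nu/2}=\xi^2 .$$

**Conclusion.** We have $(\log p)/n\le D/n\le\xi^2\le\rho$. Also, $K_1\mathcal E\le\rho$ in (a) and $K_1\mathcal E\le\xi$ in (b). Theorem 1 now gives both bounds. Any $T\ge\log_2n$ is admissible in (a), since $K_1\le p\le D$.

For a smooth loss, Taylor expansion of the conditional risk at $f_j^*$ gives $\mathrm{EX}(\beta^\circ)\le\frac\lambda2(K_1\mathcal E)^2\lesssim\xi^2$. Theorem 1(a) yields the remaining claim. ∎

### A.4 Proof of Theorem 2(c)

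**Lemma 3 (Backbone).** For each $T$ there are a ReLU network $\psi:[-1,1]^q\to\mathbb R^N$ with $\|\psi(z)\|_2\le1$, and a number
$$1\le W\lesssim\sum_{t=0}^T2^{t(\nu/2-1)},$$
such that every $g\in\mathcal S(m,C)$ satisfies $\|g-\langle v,\psi\rangle\|_\infty\lesssim2^{-T}$ for some $v$ with $\|v\|_2\le W$.

*Proof.* Let $M_t=\lceil2^{t/m}\rceil$. The functions
$$\Lambda_{t,a}(z)=\prod_{l\le q}(1-M_t|z_l-a_l|)_+,\qquad a\in M_t^{-1}\mathbb Z^q\cap[-1,1]^q,$$
form a partition of unity on $[-1,1]^q$. Let $\mathcal T_ag$ be the Taylor polynomial of $g$ at $a$, of degree $\lceil m\rceil-1$. Put $Q_tg=\sum_a\Lambda_{t,a}\mathcal T_ag$. Taylor's theorem gives $\|g-Q_tg\|_\infty\lesssim2^{-t}$.

For $t\ge1$,
$$Q_tg-Q_{t-1}g=\sum_{a,a'}\Lambda_{t,a}\Lambda_{t-1,a'}\,(\mathcal T_ag-\mathcal T_{a'}g).$$
Only $O(2^{t\nu})$ pairs contribute, and they satisfy $\|a-a'\|\lesssim1/M_t$. Expand each polynomial difference in the monomials $(M_t(z-a))^\iota$, where $\iota$ is a multi-index. The coefficients are
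$$M_t^{-|\iota|}\big(\partial^\iota g(a)-\partial^\iota\mathcal T_{a'}g(a)\big)/\iota!=O(M_t^{-m})=O(2^{-t}).$$

Collect the continuous functions $\Lambda_{t,a}\Lambda_{t-1,a'}(M_t(z-a))^\iota$ in a vector $\phi_t(z)$. They are bounded by one, and $O(1)$ of them are nonzero at any point. Thus $Q_tg-Q_{t-1}g=\langle v_t,\phi_t\rangle$ with
$$\|\phi_t(z)\|_2\lesssim1,\qquad\|v_t\|_2\lesssim\mu_t:=2^{t(\nu/2-1)} .$$
The same holds for $Q_0g$, using the functions $\Lambda_{0,a}(z-a)^\iota$ and the bounds on the derivatives of $g$.

Let $\mu=\sum_{t\le T}\mu_t$, and set
$$\psi_0=c\big(\sqrt{\mu_t/\mu}\,\phi_t\big)_{t\le T},\qquad v=c^{-1}\big(\sqrt{\mu/\mu_t}\,v_t\big)_{t\le T}.$$
For a small constant $c$, we have $\|\psi_0(z)\|_2\le1/2$ and $\langle v,\psi_0\rangle=Q_Tg$. Moreover, $\|v\|_2\le W$ for some $W\asymp\mu$ with $W\ge1$. The map $\psi_0$ is continuous and does not depend on $g$. By universal approximation, some ReLU network $\psi$ satisfies $\sup_z\|\psi(z)-\psi_0(z)\|_2\le2^{-T-1}/W$. This network has the required properties. ∎

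Condition on the first sample. By Lemma 3, there are matrices $V_j^\circ$ with $\|V_j^\circ\|_F\le\sqrt p\,W$ and
$$|\langle V_j^\circ\psi(z),x_{-j}\rangle-f_j^*|\lesssim K_12^{-T}\le\xi .$$
Put $G=\sqrt p\,K_2W\ge1$. For a collection $V=(V_j)_j$, define
$$e(V;y)=\frac1p\sum_j\big(\langle V_j\psi(z),x_{-j}\rangle-f_{\widetilde\beta_j}(y)\big)^2 .$$
On the constraint set, $0\le e\le4G^2$. Also, $Pe(V^\circ)\lesssim\xi^2+\mathrm{PE}(\widetilde\beta)$.

Let $\eta=1/(2K_2^2)$. Let $r$ and $r^\circ$ be the residuals of $V_j^i$ and $V_j^\circ$ at observation $i$ of the second sample. Projection is a contraction, and $2r(r-r^\circ)\ge r^2-(r^\circ)^2$. Hence
$$\|V_j^{i+1}-V_j^\circ\|_F^2-\|V_j^i-V_j^\circ\|_F^2\le-2\eta r(r-r^\circ)+\eta^2K_2^2r^2\le-\eta\big(r^2/2-(r^\circ)^2\big).$$
Summing over $i$ and averaging over $j$ gives
$$\sum_ie(V^i;y^i)\le2\sum_ie(V^\circ;y^i)+4G^2 .\tag{8}$$

If $X_i\in[0,1]$ are adapted variables with conditional means $m_i$, convexity bounds the conditional expectations of $e^{-X_i}$ and $e^{X_i}$ by $e^{-m_i/2}$ and $e^{2m_i}$. By Markov's inequality, each of
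$$\sum_im_i\le2\sum_iX_i+2\log(3/\delta),\qquad\sum_iX_i\le2\sum_im_i+\log(3/\delta)$$
holds with probability at least $1-\delta/3$.

Apply the first inequality to $e(V^i;y^i)/(4G^2)$ and the second to $e(V^\circ;y^i)/(4G^2)$. With (8) and the convexity of $e$, the averaged iterate $\bar V$ satisfies
$$Pe(\bar V)\lesssim Pe(V^\circ)+G^2\log(3/\delta)/n .$$
Therefore
$$\mathrm{CE}(\bar\beta)\le2Pe(\bar V)+2\,\mathrm{PE}(\widetilde\beta)\lesssim\xi^2+\mathrm{PE}(\widetilde\beta)+\frac{G^2}n\log\frac3\delta .$$

Part (b), with confidence parameter $\delta/3$, controls $\mathrm{PE}(\widetilde\beta)$. It remains to bound $G^2/n$.

- If $\nu<2$, then $W\lesssim1$, so $G^2/n\lesssim pK_2^2/n$.
- If $\nu>2$, then $W^2\lesssim(K_1/\xi)^{\nu-2}$, so $G^2/n\lesssim(D/n)\xi^{2-\nu}=\xi^4\le\xi^2$.
- If $\nu=2$, then $G^2/n\lesssim\xi^4\log^2(ep/\xi)\lesssim\xi^2\log^2(ep)$. ∎

### A.5 Proof of Theorem 3

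**Step 1: many signals with small coefficients.** Let $k$ be the largest power of two with $3k\le p$, so that $k>p/6$. For $r\in\{1,k\}$, let $H$ consist of the first $r$ rows of a $k\times k$ Hadamard matrix. Then $HH^\top=kI_r$.

We claim that there is a set $\Omega\subset\{0,\pm1\}^r$ such that
$$|\Omega|\ge2^{r/2},\qquad\|H^\top\omega\|_\infty\le4\sqrt r\quad\text{for all }\omega\in\Omega,$$
and each coordinate ranges within a fixed pair of values at distance one.

For $r=1$, take $\Omega=\{0,1\}$. For $r=k$, map $\sigma\in\{\pm1\}^k$ to the vector $H^\top\sigma/(4\sqrt k)$, rounded coordinatewise toward zero. Since $\|H^\top\sigma\|_2^2=k^2$, each image $a\in\mathbb Z^k$ satisfies $\|a\|_1\le\|a\|_2^2\le k/16$. The number of images is thus at most
$$16^{k/16}\sum_{a\in\mathbb Z^k}16^{-\|a\|_1}=2^{k/4}(17/15)^k\le2^{k/2}.$$
Some fiber therefore has at least $2^{k/2}$ elements. Fix $\sigma^0$ in it, and let $\Omega$ consist of the vectors $(\sigma-\sigma^0)/2$ with $\sigma$ in that fiber. Two numbers with the same rounding differ by less than two, which gives the sup-norm bound. Coordinate $s$ takes values in $\{0,-\sigma_s^0\}$.

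**Step 2: the distributions.** Fix an integer $M\ge1$. Let $z$ be uniform on the $M^q$ points $z_c$ of the grid $\{1/M,\dots,1\}^q$. Independently, let $u$ be uniform on the rows $H_s$ of $H$. Draw $\omega^{j,c}$ independently and uniformly from $\Omega$, for $j\le k$ and each $c$.

Let $\varphi$ be a smooth function supported in the open ball of radius $1/2$, with $\varphi(0)=1$. Set
$$\theta=c_0\min\{1,\,kr^{-1/2}M^{-m}\},\qquad g_j(z)=\frac\theta k\sum_c\varphi\big(M(z-z_c)\big)\,H^\top\omega^{j,c}.$$
Each coordinate of $g_j$ is a sum of disjoint bumps of scale $1/M$ with coefficients at most $4c_0M^{-m}$ in absolute value. It therefore lies in $\mathcal S(m,C)$ for a small enough constant $c_0\le1/8$. Moreover,
$$\langle g_j(z_c),H_s\rangle=\theta\,\omega_s^{j,c}.$$

Define
$$x=(u,u,v,0,\dots,0),\qquad v_j=\langle g_j(z),u\rangle+\varepsilon_j\quad(j\le k).$$
In the *noisy* version, the $\varepsilon_j$ are independent of everything else, with density $\pi_0(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$. In the *noiseless* version they are zero. In both versions $x\in[-1,1]^p$.

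Each coordinate of $u$ is predicted exactly by its copy, and the padding coordinates are predicted by zero. Given $z$ and all other nodes, $v_j$ is symmetric about $\langle g_j(z),u\rangle$. Since $\ell_0$ is even and convex, this center minimizes the conditional risk. Thus Assumptions 2 and 4 hold at all $p$ nodes.

**Step 3: an information bound.** Fix $j\le k$. The parameter $\omega^j=(\omega^{j,c})_c$ has $N_0=rM^q$ binary coordinates and entropy at least $N_0/2$ bits. Let $Y$ consist of the sample and the parameters of the other $v$-nodes.

Only the observations $v_j^i$ in $Y$ depend on $\omega^j$. Given $\omega^j$ and the rest of $Y$, they are independent, and each depends on one binary coordinate. Hence $I(\omega^j;Y)\le nI_0$, where $I_0$ bounds the information carried by one observation. In the noiseless version we may take $I_0=1$ bit.

In the noisy version, let $\pi_\theta$ be the translate of $\pi_0$ by $\theta$. The Kullback–Leibler divergence of either density from their average is at most the corresponding $\chi^2$-divergence, which equals
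$$\int\frac{(\pi_0-\pi_\theta)^2}{2(\pi_0+\pi_\theta)}\le\int(\sqrt{\pi_0}-\sqrt{\pi_\theta})^2\le\theta^2\int\big((\sqrt{\pi_0})'\big)^2=\pi^2\theta^2 .$$
We may therefore take $I_0=15\theta^2$ bits.

Suppose that
$$4nI_0\le rM^q.\tag{9}$$
Then the conditional entropy of $\omega^j$ given $Y$ is at least $N_0/4$ bits. Let $h_2$ denote the binary entropy. By coordinatewise Fano and concavity, the expected fraction $\bar e$ of errors of any decoder based on $Y$ satisfies $h_2(\bar e)\ge1/4$. Hence $\bar e\ge0.04$.

Now take the fitted predictor of $v_j$ and average it over a fresh observation, conditionally on $z=z_c$ and $u=H_s$. The predictor does not use the fresh $v_j$, so this average is a function of $Y$. Decode $\theta\omega_s^{j,c}$ as the nearer of its two possible values. When the decoding is wrong, Jensen's inequality shows that the conditional mean absolute distance between the predictor and the truth is at least $\theta/2$.

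The fraction of wrong decodings over all $(j,c,s)$ lies in $[0,1]$ and has mean at least $0.04$. It is therefore at least $0.02$ with probability at least $0.02$. The same is true for some fixed value of the parameters. Since $k>p/6$, on this event
$$\mathrm{PE}(\check\beta)\gtrsim\theta^2,\qquad\frac1p\sum_{j=1}^pP|f_{\check\beta_j}-f_j^*|\gtrsim\theta .\tag{10}$$

**Step 4: parts (a) and (b).** In the noisy version, take $M=\lceil(nk^2/r^2)^{1/(2m+q)}\rceil$. Then
$$60n\theta^2\le60c_0^2\,nk^2r^{-1}M^{-2m}\le rM^q,$$
so (9) holds. The two choices of $r$ give
$$\theta^2\asymp\min\big\{1,\,p\,n^{-\frac{2m}{2m+q}}\big\}\quad(r=k),\qquad\theta^2\asymp\min\big\{1,\,p^{\frac{2q}{2m+q}}n^{-\frac{2m}{2m+q}}\big\}\quad(r=1).$$
The larger is of order $\min\{1,\xi^2\}$. Part (a) follows from (10) and (4).

For $m\ge q/2$ we have $\rho=\xi^2$, so (b) follows from (a). For $m<q/2$, use the noiseless version with $r=1$ and $M=\lceil(4n)^{1/q}\rceil$. Then (9) holds and $\theta\asymp\min\{1,p\,n^{-m/q}\}$. Here $x_j=f_j^*$ at every node, so
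$$\mathrm{EX}(\check\beta)\ge\frac\kappa p\sum_jP|f_{\check\beta_j}-f_j^*| .$$
Part (b) follows from (10).

**Step 5: part (c).** Since $\mathrm{CE}\ge\mathrm{PE}$, it remains to prove the lower bound $\min\{1,p^2/n\}$. Let $k$ now be the largest even integer with $2k\le p$, so that $k\ge p/4$. Define two distributions $P_\pm$ with $z=0$ and $x=(u,v,0,\dots,0)$, where $u,v\in\mathbb R^k$:

- With probability $1-1/(2n)$, $v=0$ and $u$ is uniform on the sign vectors with sum zero.
- With probability $1/(2n)$, $(u,v)=(\mathbf 1,\pm\mathbf 1)$.

Under $P_\pm$, the identity $\sum_lu_l=\pm\sum_lv_l$ always holds. Every node is thus an exact linear function of the others, with constant coefficients in $\{0,\pm1\}$. Assumptions 2 and 4 follow.

For any $\beta$ and any $j\le k$, write
$$x_j-\langle\beta_j(0),x_{-j}\rangle=\langle a,u\rangle+\langle a',v\rangle,\qquad a_j=1,$$
and let $\bar a$ be the mean of the coordinates of $a$. A uniform sign vector with sum zero has covariance $\frac k{k-1}(I-\mathbf 1\mathbf 1^\top/k)$. The error at node $j$, averaged over the two distributions, is therefore at least
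$$\frac12\|a-\bar a\mathbf 1\|_2^2+\frac{k^2\bar a^2}{2n}\ge\frac12\Big[(1-\bar a)^2+\frac{k^2}n\bar a^2\Big]\ge\frac14\min\Big\{1,\frac{k^2}n\Big\}.$$
Hence every $\beta$ has $\mathrm{CE}(\beta)\ge\frac1{16}\min\{1,k^2/n\}$ under at least one of $P_\pm$.

With probability at least $1/2$, the sample contains no observation of the second type. On that event it has the same law under $P_+$ and $P_-$. Under one of the two distributions, the bound therefore holds for $\check\beta$ with probability at least $1/4$. ∎

### A.6 Proof of Corollary 1

A misclassified pair satisfies $|\bar\beta_{jk}(z)-\beta^*_{jk}(z)|\ge\phi/2$. Hence
$$\mathrm{Err}(z)\le\frac4{\phi^2}\sum_j\|\bar\beta_j(z)-\beta_j^*(z)\|_2^2\le\frac4{\gamma\phi^2}\sum_j\|\bar\beta_j(z)-\beta_j^*(z)\|_{A_j(z)}^2 .$$
Take expectations over $z$, divide by $p$, and apply Theorem 2(c). ∎
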